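# The Price of Immunity to Manipulation in k-Coalitional Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organizer divides $n$ agents into $k$ coalitions, for a fixed $k\ge2$, using the directed friendships that they report. If he breaks as few friendships as possible, agents can gain by hiding friends or inventing them. We ask by what factor he must relax this goal to make manipulation impossible. As in earlier work on this model, an objective selects a set of partitions, and a manipulator compares the best and worst partitions in such sets.

Let $\varphi$ be the golden ratio. As $n$ grows, the factor needed to stop an agent from improving his best partition by hiding friends tends to exactly $\varphi^2\approx2.618$. The factor needed to stop a guaranteed improvement by hiding tends to exactly $\varphi$. In contrast, stopping him from improving his worst partition by hiding requires a factor between $\Omega(\sqrt n/\log n)$ and $n$. In that case, the best guarantee that depends only on the optimum $\lambda$ is $2^{\Theta(\lambda)}$ broken friendships. Against invented friends the factor is $\Theta(\sqrt n)$ or $\Theta(n)$, depending on the type of manipulation.

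## 1 Introduction

Consider a teacher who has to split a class into $k$ project groups and would like to separate as few friends as possible. He asks each student for a list of friends, and he may then use any partition that breaks the minimum number of listed friendships. This is the utilitarian objective, *Max-Util*. A student who knows the other lists can sometimes do better by omitting a friend, or by listing someone who is not a friend [13]. Barr et al. [1] studied how hard it is to find such a lie, and they found many of them in samples of a real social network.

The teacher, however, does not have to insist on an optimal partition. He may be willing to break twice as many friendships as necessary if this removes the reason to lie.

In this paper, we ask how much he has to give up. We call the smallest sufficient approximation ratio the *price of immunity*, and we study it for each manipulation type considered in [1]. An upper bound manipulation (UBM) improves the best partition that the manipulator may get, and a lower bound manipulation (LBM) improves the worst one. A weak-improvement manipulation (WIM) does both. After a strict-improvement manipulation (SIM), every partition that he may get is better than every partition that he could get before. Throughout, the graph is directed and $k\geq 2$ is fixed.

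We begin with a manipulator who removes edges. Our main result is an objective that is immune to UBM, WIM and SIM, and that breaks at most $\varphi^2$ times the optimal number of friendships, where $\varphi=(1+\sqrt5)/2$. No smaller constant gives immunity to UBM for all $n$. For SIM alone the best constant is exactly $\varphi$, and for WIM it is at least $1.839$.

LBM behaves very differently. Its price is $\Omega(\sqrt n/\log n)$, and the best guarantee in terms of the optimum alone is exponential. These lower bounds hold even for a socially-aware manipulator, who avoids lies that lower the worst-case social welfare. Thus, an organizer can deter optimists cheaply, but not pessimists.

For a manipulator who adds edges, we determine every price up to a constant factor. It is $\Theta(\sqrt n)$ for SIM and WIM, and $\Theta(n)$ for the other types.

## 2 Preliminaries

Let $G=(A,E)$ be a simple directed graph on $n\ge k$ agents, where $(a,b)\in E$ means that $a$ regards $b$ as a friend. Let $\Pi_k$ be the set of partitions of $A$ into $k$ non-empty coalitions. The *loss* $\ell_G(a,P)$ is the number of friends of $a$ outside his coalition in $P$. His utility is his out-degree minus his loss. Let
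$$cut_G(P)=\sum_{a\in A}\ell_G(a,P),\qquad \lambda(G)=\min_{P\in\Pi_k}cut_G(P).$$
The social welfare of $P$ is $|E|-cut_G(P)$. We omit $G$ when it is clear from the context.

**Definition 1 (Objective).** An *objective* $O$ assigns a non-empty set $O(G)\subseteq\Pi_k$ to every graph on $A$. It has *ratio* $\alpha$ if $cut_G(P)\le\alpha\lambda(G)$ for every $G$ and every $P\in O(G)$.

*Max-Util* is the objective that selects all the partitions with cut $\lambda(G)$. We measure the cut because the welfare hardly distinguishes between partitions: isolating the $k-1$ agents of smallest total degree already keeps a $1-2(k-1)/n$ fraction of the edges.

A manipulator $m$ changes only his outgoing edges. A manipulator $m^-$ can only remove edges, and a manipulator $m^+$ can only add edges. Let $G$ be the true graph and $G'$ the reported graph. For $S\subseteq\Pi_k$, let $best(S)$ and $worst(S)$ be the minimum and the maximum of the true loss $\ell_G(m,P)$ over $P\in S$.

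**Definition 2 (Manipulation types [1, 13]).** The report is

- an LBM if $worst(O(G'))<worst(O(G))$;
- a UBM if $best(O(G'))<best(O(G))$;
- a WIM if it is both an LBM and a UBM;
- an SIM if $worst(O(G'))<best(O(G))$.

**Definition 3 (Price of immunity).** Fix a manipulation type and a type of manipulator. An objective is *susceptible* if some agent has such a manipulation in some graph, and it is *immune* otherwise. The *price of immunity* is the smallest ratio of an immune objective on $n$ agents.

Every SIM is a WIM. Therefore, immunity to LBM or to UBM implies immunity to WIM, which implies immunity to SIM.

Most of our lower bounds use the following construction. Consider a table with $t$ columns, at most $s$ rows, and entries in $\{0,\dots,s\}$, where $s\ge2$ and $n\ge(t+1)s+k-2$. Its graph has $k-2$ isolated vertices and, for each column, a bidirected clique of size $s$. The remaining vertices form one more bidirected clique, the *core*. Each row belongs to a distinct core vertex, which we call a *player*. If the entry of player $v$ in column $Y$ is $x$, then $v$ has edges to the first $x$ vertices of the clique of $Y$.

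Lowering entries in one row is thus a report of a manipulator $m^-$, and raising them is a report of a manipulator $m^+$. The *total* of a column is the sum of its entries.

**Lemma 1.** *In the graph of a table, $\lambda$ is at most the total of any column. A partition with cut less than $s$ splits no clique, and it separates a non-empty set $J$ of columns from the core. The loss of a player is then the sum of his entries in $J$, and the cut is the sum of the totals of $J$.*

*Proof.* For the first statement, take as coalitions the clique of the column, each isolated vertex, and the set of all other vertices. Next, splitting a clique cuts at least $2(s-1)\ge s$ edges. At most $k-2$ coalitions consist only of isolated vertices, so at least two coalitions contain cliques, and $J\neq\emptyset$. The cut edges are exactly the edges from the players to the cliques of $J$. ∎

We call $J$ the *outcome* of the partition. When all the selected partitions have cut less than $s$, we regard $O(T)$, for a table $T$, as a set of outcomes. We write $Y$ for the outcome $\{Y\}$.

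## 3 Background

The works closest to ours are those of Waxman et al. [13] and Barr et al. [1]. Waxman et al. determined which of three objectives are susceptible to manipulation. In particular, *Max-Util* is susceptible to SIM both by adding and by removing edges. Barr et al. studied the complexity of finding manipulations and introduced socially-aware manipulation. Both works take the objective as given, whereas we optimize over all objectives.

The idea of giving up optimality to obtain truthfulness without payments was put forward by Procaccia and Tennenholtz [12]. Strategyproof mechanisms for hedonic games appear in [9, 14]. Non-obviously manipulable mechanisms for hedonic games [7, 8] also compare best and worst cases. There the cases range over the reports of the other agents, while our manipulator knows these reports. Agents who can only hide were studied by Dughmi and Ghosh [5] for assignment problems and by Feigenbaum and Johnson [6] for knapsack. The latter obtain a tight ratio of $\varphi$ for deterministic mechanisms when only one agent is strategic.

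In voting theory, SIM is a strict form of the manipulation of Kelly [10], and UBM and LBM correspond to the optimists and pessimists of Duggan and Schwartz [4]. Benoît [2] proved a related impossibility result under near-unanimity. In these results a voter may report any ranking, and there is no approximation ratio. Our lower bound for LBM adapts two classical devices of that area to one-sided lies: the Condorcet cycle, and the repeated splitting of a group used in proofs of Arrow's theorem. Balancing a two-step domination argument at the golden ratio also appears in the work of Munagala and Wang [11] on metric distortion.

Table 1 summarizes our results.

| | Add | Remove |
|---|---|---|
| SIM | $\Theta(\sqrt n)$ (T6, T7) | $\varphi$ (T3, T4) |
| WIM | $\Theta(\sqrt n)$ (T6, T7) | between $1.839$ and $\varphi^2$ (T2, T4) |
| UBM | $\Theta(n)$ (T6, T7) | $\varphi^2$ (T2, T4) |
| LBM, SAM | $\Theta(n)$ (T6, T8) | between $\Omega(\sqrt n/\log n)$ and $n$ (T5, T10) |

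*Table 1: The price of immunity for fixed $k\ge2$. The constants are asymptotic in $n$, and the upper bounds hold for every $n$. Socially-aware manipulation (SAM) is as in Definition 5.*

## 4 The Price of Immunity to Removing Edges

A natural first attempt is to accept every partition whose cut is within a constant factor of the optimum. However, an agent who likes a partition just above the threshold can push it below the threshold by hiding the edges that he loses in it. We therefore reject a partition only on the evidence of agents who prefer a specific alternative.

**Definition 4 (The Golden objective).** Let
$$gain_G(P,Q)=\sum_{a\in A}\max\{0,\ \ell_G(a,P)-\ell_G(a,Q)\}.$$
We say that $Q$ *beats* $P$ in $G$ if $gain_G(P,Q)>\varphi\cdot cut_G(Q)$. The objective *Golden* selects all the unbeaten partitions.

**Theorem 2.** *Golden has ratio $\varphi^2$, and it is immune to UBM, WIM and SIM by removing edges. If $\lambda(G)=0$, it selects the partitions with cut $0$. Otherwise, its partitions can be listed in polynomial time for fixed $k$.*

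*Proof.* For all $P$ and $Q$,
$$cut(P)-cut(Q)\le gain(P,Q)\le cut(P).\tag{1}$$
Hence, if $Q$ beats $P$, then $cut(P)>\varphi\cdot cut(Q)$. In particular, optimal partitions are unbeaten. If $P$ is unbeaten and $Q$ is optimal, then (1) gives $cut(P)\le(1+\varphi)\lambda=\varphi^2\lambda$. This proves the ratio and the statement for $\lambda=0$.

We next show that beating is transitive. If $R$ beats $Q$ and $Q$ beats $P$, then $cut(P)>\varphi^2cut(R)$. By (1),
$$gain(P,R)>(\varphi^2-1)\,cut(R)=\varphi\cdot cut(R).$$
It follows that every beaten partition $P$ is beaten by an unbeaten one: among the partitions that beat $P$, take one with the smallest cut.

Now assume that $m$ has a UBM. Then some $P\in O(G')$ satisfies $\ell_G(m,P)<best(O(G))$. Thus $P\notin O(G)$, and some $Q\in O(G)$ beats $P$ in $G$. Since $\ell_G(m,P)<\ell_G(m,Q)$, the manipulator contributes nothing to $gain_G(P,Q)$. The other agents have the same losses in $G$ and in $G'$. Therefore,
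$$gain_{G'}(P,Q)\ge gain_G(P,Q)>\varphi\cdot cut_G(Q)\ge\varphi\cdot cut_{G'}(Q).$$
That is, $Q$ beats $P$ in $G'$, a contradiction.

For the running time we use a result of Chekuri et al. [3, Lemma 4.3 and Section 4.2]. Given a connected undirected graph with non-negative weights and minimum $k$-cut $\lambda>0$, one can compute in polynomial time a collection of spanning trees with the following property. Every edge set of weight at most $3\lambda$ shares at most $6(k-1)$ edges with one of the trees.

Apply this to the underlying weighted undirected graph of $G$, made connected by edges of weight zero. Every partition with cut at most $3\lambda$ is obtained by deleting at most $6(k-1)$ edges from one of the trees and grouping the pieces. We can thus list all these partitions in polynomial time. The list contains $O(G)$, as well as every partition that beats a listed one, so it remains only to compare all pairs. ∎

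The same argument handles a group of agents who hide edges together. They cannot make *Golden* select a partition that each of them strictly prefers to all of $O(G)$, since none of them would contribute to $gain_G(P,Q)$.

If only SIM has to be prevented, a threshold does suffice. The proof refines the estimate used in [1] to bound the cuts that a manipulator $m^-$ can profitably reach.

**Theorem 3.** *The objective $O(G)=\{P: cut_G(P)\le\varphi\lambda(G)\}$ is immune to SIM by removing edges.*

*Proof.* Assume that $m$ has an SIM. Then $O(G)$ and $O(G')$ are disjoint. Let $P$ be optimal in $G$ and let $Q$ be optimal in $G'$. Since $P\notin O(G')$, we have $\varphi\lambda(G')<cut_{G'}(P)\le\lambda(G)$. In addition, $\ell_G(m,Q)<\ell_G(m,P)\le\lambda(G)$. Hence,
$$cut_G(Q)\le\lambda(G')+\ell_G(m,Q)<(1/\varphi+1)\lambda(G)=\varphi\lambda(G).$$
Thus $Q\in O(G)\cap O(G')$, a contradiction. ∎

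We now show that both constants are optimal, and that WIM is strictly more expensive to prevent than SIM. Let $\tau\approx1.8393$ be the positive solution of $\tau=1+1/\tau+1/\tau^2$.

**Theorem 4.** *Fix $k\ge2$ and $\alpha\ge1$. For all sufficiently large $n$, every objective with ratio $\alpha$ is susceptible, by removing edges,*

1. *to SIM, if $\alpha<\varphi$;*
2. *to WIM, if $\alpha<\tau$;*
3. *to UBM, if $\alpha<\varphi^2$.*

*Proof.* The three parts use the same tables. In each part we choose a rational $\beta>1$ and an integer $t$. We then take a sufficiently large $\kappa>t$ for which $y_j=\kappa\beta^j$ is an integer for $1\le j\le t$.

**The tables.** There are players $v_1,\dots,v_t$ and columns $Y_0,\dots,Y_t$. The row of $v_i$ has two forms:

- *Low:* the entry in $Y_i$ is $y_i$, and all other entries are $0$.
- *High:* the entry in $Y_l$ is $y_i-(i-l)$ for $l\le i$, and $0$ for $l>i$.

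In table $T_j$, for $0\le j\le t$, the first $j$ rows are high and the others are low. Thus, when $T_j$ is true, $v_j$ can report $T_{j-1}$. Among $Y_0,\dots,Y_j$, he strictly prefers columns with smaller indices. For $j\ge1$, the totals in $T_j$ satisfy the following:

- For $l\ge j$, the total of $Y_l$ is $y_l$. In particular, $\lambda(T_j)\le y_j$.
- For $l<j$, the total of $Y_l$ is at least $\sum_{i=\max(l,1)}^{j}y_i-t^2$.
- Every total is at least $y_j-t$.

Set $s=3y_t$. Since $\alpha<3$, Lemma 1 applies to all the selected partitions.

**Parts 1 and 2.** Choose $\alpha<\beta<\varphi$ in part 1 and $\alpha<\beta<\tau$ in part 2, and let $t=6$. Since $\alpha<2$ and $\kappa$ is large, every outcome in $O(T_j)$, for $j\geq1$, is a single column. Since $\alpha<\beta$, its index is at most $j$.

In part 1 we have $1+1/\beta>\varphi>\alpha$. Hence $O(T_2)=\{Y_2\}$ and $O(T_3)=\{Y_3\}$, and $v_3$ has an SIM in $T_3$.

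In part 2 we have $1+1/\beta+1/\beta^2>\tau>\alpha$. Hence $O(T_j)\subseteq\{Y_{j-1},Y_j\}$ for $j\ge3$. Let $j\in\{4,5,6\}$. If $Y_{j-1}$ is missing from $O(T_{j-1})$ or from $O(T_j)$, then $v_j$ has an SIM in $T_j$, which is a WIM. If this happens for no such $j$, then $O(T_4)=\{Y_3,Y_4\}$ and $O(T_5)=\{Y_4,Y_5\}$, and $v_5$ has a WIM in $T_5$.

**Part 3.** Choose $\max\{1,\alpha-1\}<\beta<\varphi$. Since $\beta/(\beta-1)>\varphi/(\varphi-1)=\varphi^2$, we can choose $t$ with $\sum_{i=0}^{t-1}\beta^{-i}>\alpha$. For large $\kappa$,
$$(1+\beta)y_j-t>\alpha y_j\quad(1\le j\le t),\tag{2}$$
$$\sum_{i=1}^{t}y_i-t^2>\alpha y_t.\tag{3}$$
Assume that $O$ is immune to UBM. We show by induction that $Y_0\in O(T_j)$ for every $j$. For $j=t$ this contradicts (3).

In $T_0$, the outcome $Y_0$ is the only one with cut $0$, so it is selected. Now let $Y_0\in O(T_{j-1})$. Since $v_j$ has no UBM in $T_j$, some $J\in O(T_j)$ gives him a loss of at most $y_j-j$. His entries in $Y_1,\dots,Y_j$ are larger than that. Therefore, either $J$ is the outcome $Y_0$, as required, or $J$ contains a column $Y_l$ with $l>j$.

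Consider the second case. The total of $Y_l$ is at least $\beta y_j$, so by (2), $J$ contains no other column. Obtain $T^*$ from $T_j$ by setting the entry of $v_j$ to $y_j-1$ in column $Y_l$ and to $y_j$ in every other column. When $T^*$ is true, $v_j$ can report $T_j$ and thereby have $Y_l$ selected. This is his unique best outcome in $T^*$, so immunity implies $Y_l\in O(T^*)$.

However, the total of $Y_l$ in $T^*$ is $y_l+y_j-1$, which exceeds $\alpha y_j$ by (2). The total of $Y_j$ is still $y_j$. This contradicts the ratio. ∎

We turn to LBM. The next guarantees are much weaker than those above, and Section 6 shows that a constant ratio is impossible. The first objective mirrors the egalitarian objective, which is immune to adding edges in directed graphs [13].

**Theorem 5.** *Against removing edges,*

1. *some objective with ratio $n$ is immune to all four manipulation types;*
2. *some objective is immune to LBM and selects only partitions with cut at most $4^{\lambda(G)}$.*

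*Proof.* (1) Let $\mu_G(P)=\max_a\ell_G(a,P)$. Select the single partition $P$ that minimizes $\mu_G$, breaking ties by a fixed order. Then $cut_G(P)\le n\mu_G(P)\le n\lambda(G)$.

Let $Q$ be a partition with $\ell_G(m,Q)<\ell_G(m,P)$. Then $\ell_G(m,Q)<\mu_G(P)\le\mu_G(Q)$, so the maximum loss in $Q$ belongs to another agent. Thus $\mu_{G'}(Q)=\mu_G(Q)$, while $\mu_{G'}(P)\le\mu_G(P)$. Hence $P$ still precedes $Q$, and $Q$ is not selected in $G'$.

(2) Let $w(0)=0$ and $w(x)=4^{x-1}$ for $x\ge1$, and let $W_G(P)=\sum_a w(\ell_G(a,P))$. Say that $Q$ *dominates* $P$ in $G$ if
$$\sum_{a:\ \ell_G(a,Q)\ge\ell_G(a,P)}w(\ell_G(a,Q))<\tfrac14W_G(P).\tag{4}$$
Select all the undominated partitions.

The agents missing from the sum in (4) contribute at most $W(P)/4$ to $W(Q)$, so domination implies $W(Q)<W(P)/2$. Conversely, $W(Q)<W(P)/4$ implies domination. Therefore, domination is transitive and strictly decreases $W$, and every dominated partition is dominated by an undominated one.

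Let $P$ be undominated and let $Q$ be optimal. Since $x\le w(x)$ and $w$ is superadditive,
$$cut(P)\le W(P)\le4W(Q)\le4w(\lambda)\le4^\lambda.$$

Finally, assume that $m$ has an LBM, and let $P$ be his worst partition in $O(G)$. Then $P\notin O(G')$, so some $Q\in O(G')$ dominates $P$ in $G'$. Since $\ell_G(m,Q)<\ell_G(m,P)$, the sum in (4) has no term for $m$ in $G$. It is therefore no larger in $G$ than in $G'$. Moreover, $W_G(P)\ge W_{G'}(P)$. Hence $Q$ dominates $P$ in $G$, a contradiction. ∎

## 5 The Price of Immunity to Adding Edges

A manipulator who adds edges can make one lost friendship look like many. As a result, no type of immunity has a constant price.

**Theorem 6.** *Against adding edges,*

1. *some objective with ratio $2kn$ is immune to all four manipulation types;*
2. *some objective with ratio $\sqrt{2kn}$ is immune to WIM and SIM.*

*Proof.* When $\lambda(G)=0$, both objectives select the partitions with cut $0$, and no agent can improve. Assume then that $\lambda(G)>0$, which implies $\lambda(G')>0$.

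(1) On every graph with $\lambda>0$, select the same partition, which isolates $k-1$ fixed agents. Its cut is less than $2kn$, and the report has no effect.

(2) Let $\theta=\sqrt{2kn}$. If $0<\lambda\le\theta$, select all the partitions with cut at most $\theta$. If $\lambda>\theta$, select all the partitions with cut at most $\theta^2$; these include the partition of part 1. The ratio is $\theta$.

Adding edges does not decrease any cut. If $G$ and $G'$ use the same threshold, then $O(G')\subseteq O(G)$, so the report is not a UBM. Otherwise, $G$ uses $\theta$ and $G'$ uses $\theta^2$. The manipulator adds fewer than $n$ edges, and $\theta+n\le\theta^2$. Thus $O(G)\subseteq O(G')$, so the report is not an LBM. ∎

**Theorem 7.** *For fixed $k\geq2$, the price of immunity to adding edges is $\Omega(\sqrt n)$ for SIM and $\Omega(n)$ for UBM.*

*Proof.* For SIM, let $s=\lfloor(n-k+2)/3\rfloor$ and $b=\lfloor\sqrt s\rfloor$, and assume that the ratio is less than $b$. Take a table with columns $X,Y$ and with rows $(1,0)$ and $(0,b)$. Only $X$ can be selected. If the first player raises his entry in $X$ to $s$, then every selected partition has cut less than $b^2\le s$, so only $Y$ can be selected. His true loss falls from $1$ to $0$, which is an SIM.

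For UBM, let $s=\lfloor(n-k+2)/2\rfloor$, and assume that the ratio is less than $s$. Let $G'$ consist of $k-2$ isolated vertices, $s$ *sources*, and a bidirected clique $C$ on the remaining vertices. Every source has an edge to every vertex of $C$. Since $\lambda(G')\le|C|$, a partition $P\in O(G')$ cannot cut all $s|C|$ edges of the sources. Let $(m,c)$ be such an edge that $P$ does not cut.

Let $G$ be obtained from $G'$ by deleting all the other edges of $m$. Then $\lambda(G)\le1$, so every partition in $O(G)$ has cut less than $s$. Such a partition keeps $C$ and the other sources together. It must therefore separate $m$ from $c$ in order to have $k$ coalitions. Hence $best(O(G))=1$, while $best(O(G'))=0$. ∎

## 6 Socially-aware Manipulation

Barr et al. [1] proposed a manipulator who is unwilling to decrease the social welfare. They formalize this as an LBM with $O(G')\subseteq O(G)$. For general objectives this inclusion no longer captures the idea, since every single-valued objective is trivially immune to such manipulations. We therefore state the condition on the welfare directly.

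**Definition 5 (SAM).** A *socially-aware manipulation* is an LBM such that
$$\max_{P\in O(G')}cut_G(P)\le\max_{P\in O(G)}cut_G(P).$$

For *Max-Util* this coincides with the definition of [1]. In general it is broader, and our lower bounds refer to Definition 5. Since every SAM is an LBM, they are also lower bounds for LBM.

**Theorem 8.** *For fixed $k\geq2$, the price of immunity to SAM by adding edges is $\Omega(n)$.*

*Proof.* Let $s=\lfloor(n-k+2)/3\rfloor$, and assume that the ratio is less than $s$. Take a table with columns $X,Y$ and with rows $(1,0)$ and $(0,1)$. Without loss of generality, some selected outcome contains $X$. If the first player raises his entry in $X$ to $s$, then only $Y$ can be selected. His worst loss falls from $1$ to $0$. The true cut of $Y$ is $1$, which is no larger than that of any outcome, so this is an SAM. ∎

For removing edges we need the following lemma.

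**Lemma 9.** *Let $q\ge1$, $N=13\cdot2^q$, $M=8q+25$, $s>NM$ and $n\ge(13q+14)s+k-2$. Let $O$ be immune to SAM by removing edges. Assume that whenever $\lambda\le NM$, every partition that $O$ selects has cut less than $s$. Then there is a graph with $\lambda\le M$ on which $O$ selects a partition with cut at least $N(q+9)$.*

The proof maintains a column $X$ that most players rank first, and a selected outcome other than $X$. When one of these players lowers his entries, the objective cannot switch to $X$ alone, since that would reward him. In each of $q$ rounds, we use one new column to halve the set of remaining players. At the end, all the players but one lower their entries in $X$ to zero, and an expensive outcome is still selected. The full proof is in the appendix.

**Theorem 10.** *Fix $k\geq2$, and consider immunity to SAM, or to LBM, by removing edges.*

1. *The price of immunity is $\Omega(\sqrt n/\log n)$.*
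2. *Let $f$ be non-decreasing. If for every $n$ some immune objective selects only partitions with cut at most $f(\lambda(G))$, then $f(\lambda)=2^{\Omega(\lambda)}$.*

*Proof.* (1) Apply Lemma 9 with $s=2^qNM$. An immune objective with ratio $\alpha<2^q$ satisfies its assumption. Hence $\alpha\ge N(q+9)/M\ge N/8>2^q$, a contradiction. The lemma requires only $O(q^24^q)$ agents, so we can choose $q$ with $2^q=\Omega(\sqrt n/\log n)$.

(2) Apply Lemma 9 with $s>\max\{NM,f(NM)\}$ and a large enough $n$. It gives $f(8q+25)\ge2^q$ for every $q\ge1$. ∎

Together with Theorem 5, this shows that the best guarantee depending only on $\lambda$ is $2^{\Theta(\lambda)}$, for both LBM and SAM.

## 7 Conclusions and Future Work

We studied how far an organizer must move from *Max-Util* in order to prevent manipulation. For fixed $k$, against removing edges, the price tends to $\varphi$ for SIM and to $\varphi^2$ for UBM, while for LBM and SAM it grows polynomially with $n$. Against adding edges it is $\Theta(\sqrt n)$ or $\Theta(n)$.

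Two entries of Table 1 are not tight. For removing edges, we do not know the exact constant for WIM, or the exact dependence on $n$ for LBM and SAM. Our immunity results concern the best and worst selected partitions, and they do not imply truthfulness in expectation when a partition is drawn at random. It would be interesting to find the price of that requirement. Another direction is undirected graphs, where hiding an edge changes the reported losses of both of its endpoints.

## References

[1] H. Barr, Y. Trabelsi, S. Kraus, L. Roditty, and N. Hazon. The complexity of manipulation of k-coalitional games on graphs. In *ECAI*, 2024. arXiv:2408.07368.

[2] J.-P. Benoît. Strategic manipulation in voting games when lotteries and ties are permitted. *Journal of Economic Theory*, 102, 2002.

[3] C. Chekuri, K. Quanrud, and C. Xu. LP relaxation and tree packing for minimum k-cuts. arXiv:1808.05765, 2018.

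[4] J. Duggan and T. Schwartz. Strategic manipulability without resoluteness or shared beliefs: Gibbard–Satterthwaite generalized. *Social Choice and Welfare*, 17, 2000.

[5] S. Dughmi and A. Ghosh. Truthful assignment without money. In *EC*, 2010.

[6] I. Feigenbaum and M. P. Johnson. Selfish knapsack. In *AAAI*, 2017.

[7] D. Ferraioli, M. Fomenko, and G. Varricchio. Non-obvious manipulability in additively separable and fractional hedonic games. arXiv:2505.13642, 2025.

[8] M. Flammini, M. Fomenko, and G. Varricchio. Non-obvious manipulability in hedonic games with friends appreciation preferences. arXiv:2501.00976, 2025.

[9] M. Flammini, G. Monaco, and Q. Zhang. Strategyproof mechanisms for additively separable hedonic games and fractional hedonic games. arXiv:1706.09007, 2017.

[10] J. S. Kelly. Strategy-proofness and social choice functions without singlevaluedness. *Econometrica*, 45, 1977.

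[11] K. Munagala and K. Wang. Improved metric distortion for deterministic social choice rules. In *EC*, 2019.

[12] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

[13] N. Waxman, S. Kraus, and N. Hazon. Manipulation of k-coalitional games on social networks. In *IJCAI*, pages 450–457, 2021.

[14] M. Wright and Y. Vorobeychik. Mechanism design for team formation. In *AAAI*, 2015.

## Appendix: Omitted Proof

### Proof of Lemma 9

**The table.** There are $13$ groups of $2^q$ players. The players of each group are labelled by the strings in $\{0,1\}^q$. Let
$$L=7q+13,\qquad low_i=L-6i,\qquad high_i=L+12+i.$$
The table has $13(q+1)$ columns:

- There are columns $Z_1,\dots,Z_{13}$. A player of group $h$ has the entry $L+((j-h)\bmod13)$ in $Z_j$.
- For each group $h$ there are columns $Y^h_1,\dots,Y^h_q$. The player of group $h$ with label $0^q$, its *gatekeeper*, has the entry $s$ in these columns. Every other player has the entry $low_i$ in $Y^h_i$ if the $i$-th bit of his label is $0$, and $high_i$ if it is $1$.

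A column is *open* if it has no entry equal to $s$. We will only lower entries, so $\lambda\le NM$ throughout. By the assumption on $O$ and Lemma 1, every selected outcome consists of open columns.

Let $F$ be a set of open columns. We say that the table *escapes* $F$ if some selected outcome $J$ is not a single column of $F$. We call $J$ a *witness*.

**Claim 1.** *Suppose that the table escapes $F$ with witness $J$. Suppose also that player $v$ strictly prefers each column of $F$ to $J$, and that the total of each column of $F$ is at most the cut of $J$. Then the table still escapes $F$ after $v$ lowers any of his entries.*

Otherwise, every outcome selected after the change is a single column of $F$, and the change is an SAM for $v$.

**The initial phase.** Only $Z_1,\dots,Z_{13}$ are open. By the cyclic symmetry of the table, we may number the groups and columns so that some selected outcome contains $Z_1$. Let $X=Z_{13}$ and $F_h=\{Z_h,\dots,Z_{13}\}$. The table escapes $F_2$.

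For $h=2,\dots,13$, the players of group $h$ lower their entries in $X$ to $L-4$, one at a time. We verify that Claim 1 applies to each move, with $F=F_h$. The mover strictly prefers every column of $F_h$ to every column $Z_j$ with $j<h$. He also strictly prefers it to every outcome with several columns, since $2L>L+12$. Every witness contains a column other than $X$, and the totals of $Z_1,\dots,Z_{12}$ are equal and at least the total of $X$.

A table that escapes $F_h$ also escapes each subset of $F_h$. Hence the induction continues, and at the end the table escapes $\{X\}$.

**The invariant.** Write $Y_i=Y^2_i$. We establish the following for $i=1,\dots,q+1$.

- **(a)** The open columns are $Z_1,\dots,Z_{13},Y_1,\dots,Y_{i-1}$, and their entries lie in $[low_i+2,\ high_i-1]$. The other columns are unchanged.
- **(b)** There are an open column $X$ and a set $D$, consisting of the players of group $1$ whose labels have a given prefix of length $i-1$, with the following property. For every player outside $D$, his entry in $X$ is smaller by at least $2$ than each of his entries in the other open columns.
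- **(c)** The table escapes $\{X\}$.

The initial phase gives the invariant for $i=1$, with $D$ equal to group $1$.

**Claim 2.** *Let $D$ be as in (b), and let $U,V$ be columns with entries in $[low_i-4,\ high_i]$. If every player outside $D$ has an entry in $U$ that is smaller by at least $2$ than his entry in $V$, then $U$ has a smaller total than $V$.*

Indeed, the players outside $D$ favor $U$ by at least $24\cdot2^q$ in total. The players of $D$ favor $V$ by at most $2^{q-i+1}(16+7i)\le23\cdot2^q$ in total.

**Round $i$, for $1\le i\le q$.** Let $Y=Y_i$, and split $D$ into $D_0$ and $D_1$ according to the $i$-th bit.

*Step 1.* One at a time, the players outside $D$ set their entries in $Y$ to $low_i$ and their entries in $X$ to $low_i-2$. No entry increases. The gatekeeper of group $2$ moves last, so $Y$ becomes open only with the last move.

Before each move, $X$ is the mover's unique best open column, and by Claim 2 it has the smallest total among the open columns. By Claim 1, the table continues to escape $\{X\}$. After this step, Claim 2 shows that $X$ has the smallest total among the open columns, and $Y$ has the second smallest.

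*Step 2.* As long as the table does not escape $\{X,Y\}$, we let the players of $D_1$ lower their entries in $X$ to $low_i-2$, one at a time.

Before each move, the table escapes $\{X\}$ but not $\{X,Y\}$, so the outcome $Y$ is selected. The mover has the entry $high_i$ in $Y$, so he strictly prefers $X$. The total of $X$ is smaller than that of $Y$. By Claim 1, the table continues to escape $\{X\}$.

If all the players of $D_1$ move, then the invariant for $i+1$ holds with the column $X$ and the set $D_0$, and the round ends.

*Step 3.* Otherwise, we have reached a table that escapes $\{X,Y\}$. One at a time, the players outside $D$ now lower their entries in $Y$ to $low_i-4$.

Before each move, $X$ and $Y$ are strictly better for the mover than all the other open columns, and they have the two smallest totals. A witness either contains one of these other columns or consists of both $X$ and $Y$. Since all the entries are positive, Claim 1 applies in both cases with $F=\{X,Y\}$. Thus the table still escapes $\{X,Y\}$, and hence it escapes $\{Y\}$.

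The players of $D_0$ have not moved in this round. They have the entry $low_i$ in $Y$ and entries of at least $low_i+2$ in the other open columns. Therefore, the invariant for $i+1$ holds with the column $Y$ and the set $D_1$.

However the round ends, the entries of the open columns lie in $[low_i-4,\ high_i]=[low_{i+1}+2,\ high_{i+1}-1]$, as (a) requires.

**The final phase.** After $q$ rounds, $D$ is a single player, and the entries of the open columns lie in $[q+9,\ M]$. By Claim 2, $X$ has the smallest total among these columns.

One at a time, all the other players lower their entries in $X$ to $0$. By Claim 1, the final table escapes $\{X\}$. Thus some selected outcome contains an open column other than $X$, and its cut is at least $N(q+9)$. The total of $X$ is now a single entry, so $\lambda\le M$. ∎
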